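\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
\newenvironment{Pf}[1][]{\par\noindent{\bf Proof#1.}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{\bf Factor-closed exponential dispersion models with a prescribed J{\o}rgensen set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\noindent Running title: \emph{Factor-closed dispersion models}

\medskip\hrule\medskip
\noindent{\small{\bf Abstract.}
By the theorems of Cram\'er and Raikov, the only convolution factors of a
Gaussian or a Poisson distribution are its own powers, up to translation. We
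show that every closed additive submonoid of $[0,+\infty[$ containing $1$ is
the J{\o}rgensen set of a distribution on $\N$ whose powers all have this
property. We work with a parameter in $\R^r$, as in the Riesz model. A subset of
$\R^r$ is a J{\o}rgensen set if and only if it is a closed additive monoid
contained in a pointed closed convex cone, and it is then realized by mixtures
of Riesz distributions. If moreover $0$ is isolated in it, it is realized by a
factor-closed model on $\N$. Thus the arithmetic of any such monoid is the
entire arithmetic of a family of probability distributions.

\smallskip\noindent{\it Keywords:} J{\o}rgensen set, exponential dispersion model,
factor-closed family, mixed distribution, Riesz distribution, multivariate
Poisson distribution.}
\medskip\hrule

\section{Introduction}

Let $\mu$ be a nondegenerate probability distribution on a Euclidean space,
whose Laplace transform $L_\mu$ is finite on a nonempty open set. Its
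J{\o}rgensen set is
$$\Lambda=\{s\geq0;\ L_\mu^{\,s}\text{ is the Laplace transform of a positive measure }\mu_s\}.$$
This is the index set of the exponential dispersion model generated by $\mu$
(see J{\o}rgensen [9]), to which we add $0$. It is closed, and it is a monoid,
that is, it contains $0$ and is stable under addition. The relation
\begin{equation}\label{conv}
\mu_t=\mu_s*\mu_{t-s},\qquad s\in\Lambda,\quad t-s\in\Lambda,
\end{equation}
provides decompositions of $\mu_t$. Following Teicher [17], we call the model
\emph{factor-closed} when no $\mu_t$ has any other decomposition, up to
translation of the factors. The classical examples are the Gaussian model
(Cram\'er [2]) and the Poisson model (Raikov [15]), for which
$\Lambda=[0,+\infty[$, and the binomial model (see [17]), for which
$\Lambda=\N=\{0,1,\ldots\}$. For the theory which grew out of them, we refer to
Linnik and Ostrovskii [12].

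Other J{\o}rgensen sets have been computed for particular distributions. The
best known is the set
$\{0,\frac12,\ldots,\frac{d-2}{2}\}\cup[\frac{d-1}{2},+\infty[$ of the Wishart
model on $(d,d)$ matrices (Gindikin [6]). Further examples are in Dugu\'e [3],
Letac {\it et al.} [10], and Scott and Sokal [16]. Albeverio {\it et al.} [1]
posed the problem of determining all the sets which occur. The question also
makes sense for a vector parameter. The Riesz distributions of Hassairi and
Lajmi [7] satisfy (\ref{conv}) with $s$ in a subset of $\R^d$, and Hassairi and
Louati [8] obtained new exponential families by giving this parameter a shifted
multivariate Poisson distribution. Their construction is our starting point. We
ask which J{\o}rgensen sets can be reached by mixing, and which ones are
compatible with a theorem of the Cram\'er--Raikov type.

We first prove that the J{\o}rgensen sets in $\R^r$ are exactly the closed
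monoids contained in a pointed closed convex cone, and that mixtures of Riesz
distributions realize all of them (Theorem \ref{thA}). We then prove our main
result (Theorem \ref{thB}): if $0$ is isolated in such a monoid, then it is the
J{\o}rgensen set of a factor-closed model on $\N$. For $r=1$, this theorem and
Raikov's together cover all cases. For instance, there is a distribution which
has all the real powers $t\geq1$ and none in $]0,1[$, and whose powers have no
decompositions other than (\ref{conv}). We also obtain distributions with any
prescribed finite pattern of decompositions into indecomposable factors. For
$r\geq3$, the condition at $0$ cannot simply be dropped.

Some of our tools are classical. Exponentials of polynomials which have
negative coefficients, and yet are generating functions, go back to L\'evy
[11]. Bounding a factor through the real part of its logarithm is the method of
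[2], [15] and [12]. Baire's theorem was used by Parthasarathy {\it et al.} [13]
to show that a generic distribution is indecomposable. Here we must destroy all
the unwanted decompositions and keep the decompositions (\ref{conv}). This is
done by attaching to the model a multivariate Poisson component of large
intensity.

\section{Dispersion models with a vector parameter}

In this section, we define the J{\o}rgensen set of a model with $r$ parameters.
We then establish three general facts about models on the integers.

\subsection{The J{\o}rgensen set and the Riesz model}

Let $\Theta$ be a nonempty open convex subset of a Euclidean space. A
\emph{model} is given by real analytic functions $k_1,\ldots,k_r$ on $\Theta$,
no nontrivial linear combination of which is affine. We put $k_s=\sum s_ik_i$
for $s\in\R^r$. The J{\o}rgensen set of the model is
$$\Lambda=\{s\in\R^r;\ e^{k_s}\text{ is on }\Theta\text{ the Laplace transform of a positive measure}\}.$$
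A convex cone is \emph{pointed} if it contains no line.

\begin{prop}\label{nec}
A J{\o}rgensen set is a closed monoid contained in a pointed closed convex cone.
\end{prop}

\begin{Pf}
It is a monoid by convolution, and it is closed by the continuity theorem for
Laplace transforms. It lies in the closed convex cone
$\{s;\ k_s\text{ is convex}\}$. If $s$ and $-s$ are in this cone, then $k_s$ is
affine, so $s=0$.
\end{Pf}

Let $\Omega$ be the cone of $(d,d)$ positive definite matrices. For
$x\in\Omega$ with leading principal minors $\Delta_1(x),\ldots,\Delta_d(x)$,
and for $q\in\R^d$, put
$\Delta_q(x)=\Delta_1(x)^{q_1-q_2}\cdots\Delta_d(x)^{q_d}$. We fix $q$ with
$q_i>\frac{i-1}{2}$ for all $i$. The Riesz distribution $R(q)$ is the
distribution on $\Omega$ with Laplace transform $\Delta_q((I_d-\theta)^{-1})$
(see Faraut and Kor\'anyi [4], Chapter VII, and [7]). We only need that
$R(q)^{*n}=R(nq)$, where $R(0)=\delta_0$, and that the trace has under $R(q)$
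the mean $\bar q=q_1+\cdots+q_d>0$.

\subsection{Models on the integers and their extensions}

Let $\mathcal A$ denote the Banach algebra of real power series $f$, in a given
finite set of variables, for which the sum $\|f\|$ of the absolute values of the
coefficients is finite. We write $[y^n]f$ for the coefficient of $y^n$,
$f\succeq f'$ for coefficientwise inequality, and $f^\#$ for the series of the
absolute values of the coefficients. The canonical basis of $\R^r$ is
$e_1,\ldots,e_r$, and for every vector $x$ with $r$ coordinates we set
$$u(x)=x_1+\cdots+x_r .$$

An \emph{exponent} is a linear map $G:s\mapsto G_s$ from $\R^r$ to the series of
$\mathcal A$ without constant term. We put
$$G^\#=\sum_i(G_{e_i})^\#,\qquad\|G\|=\|G^\#\|,\qquad
\Lambda(G)=\{s\in\R^r;\ e^{G_s}\succeq0\}.$$
The set $\Lambda(G)$ is a closed monoid. If $\max|s_i|\leq c$, then
$(e^{G_s})^\#\preceq e^{cG^\#}$. Hence the $e^{G_s}$ have a common majorant in
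$\mathcal A$ when $s$ stays bounded.

Let $g$ be an exponent in one variable $z$. It defines the finite signed measures
\begin{equation}\label{numu}
\nu_s=e^{-g_s(1)}\sum_{n\in\N}\big([z^n]e^{g_s}\big)\delta_n,\qquad
\mu_s=\sum_{n\in\N}\nu_s(\{n\})\,R(nq).
\end{equation}
The logarithms of their Laplace transforms are $g_s(e^\theta)-g_s(1)$ on
$]-\infty,0[$ and $g_s(\Delta_q((I_d-\theta)^{-1}))-g_s(1)$ on $-\Omega$. They
are linear in $s$. By the uniqueness theorem for Laplace transforms, the two
corresponding J{\o}rgensen sets are $\Lambda(g)$ and
$\Lambda_R(g)=\{s;\ \mu_s\geq0\}\supset\Lambda(g)$. For $s\in\Lambda(g)$, $\mu_s$
is the mixture of the Riesz distribution $R(nq)$ with respect to $\nu_s(dn)$.

A \emph{factor} of an exponent $G$ at $t$ is a real formal series $H$ without
constant term such that $e^H\succeq0$ and $e^{G_t-H}\succeq0$. Both series have
constant term $1$, so
\begin{equation}\label{dom}
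0\preceq e^H\preceq e^{G_t},\qquad 0\preceq e^{G_t-H}\preceq e^{G_t}.
\end{equation}
Formal series carry the topology of coefficientwise convergence. By (\ref{dom}),
if $\|G\|$ and $t$ stay bounded, any sequence of factors has a convergent
subsequence. Being a factor is preserved under limits of $(G,t,H)$.

An \emph{extension} of a one variable exponent $g$ is an exponent $G(z,y)$,
where $y$ is a finite set of new variables, such that $G(z,0)=g(z)$. A factor $h$
of $g$ at $t$ \emph{extends to} $G$ if $h(z)=H(z,0)$ for some factor $H$ of $G$
at $t$. By the preceding remarks, the pairs $(t,h)$ which extend to a given $G$
form a closed set.

We now fix a closed monoid $S\subset\R_+^r$. For $b\geq2$, put
$$S_b=S\cup\{s\in\R_+^r;\ u(s)\geq b/2\},\qquad K_b=\{s\in S_b;\ u(s)\leq b\}.$$
Then $S_b$ is a closed monoid, generated by the compact set $K_b$, and $S_b$
decreases to $S$ as $b\to\infty$. We say that $G$ is \emph{$b$-positive} if
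$K_b\subset\Lambda(G)$, or equivalently $S_b\subset\Lambda(G)$. Our first fact
is that a small defect of positivity can be repaired.

\begin{prop}\label{repair}
Let $G$ be an exponent, and let $N\succeq0$ have no constant term and satisfy
$\|N\|\leq\frac1{2b}$. Suppose that $e^{G_s}\succeq1-u(s)N$ for all $s\in K_b$.
Then $T=N(1-bN)^{-1}$ satisfies $\|T\|\leq2\|N\|$, and $s\mapsto G_s+u(s)T$ is
$b$-positive.
\end{prop}

\begin{Pf}
The geometric series shows that $T\succeq0$ and gives the bound. For $s\in K_b$,
we have $e^{G_s}T\succeq(1-bN)T=N\succeq0$. Therefore
$$e^{G_s+u(s)T}=e^{G_s}+\sum_{j\geq1}\frac{u(s)^j}{j!}\,(e^{G_s}T)\,T^{j-1}
\succeq e^{G_s}+u(s)N\succeq0.$$
\end{Pf}

\begin{prop}\label{glue}
$i)$ Let $G(z,y)$ be an exponent, and let $\mathcal I$ be an ideal generated by
nonconstant monomials in $y$. Suppose that, for $s\in K_b$, the negative
coefficients of $e^{G_s}$ occur only at monomials of $\mathcal I$. Then for small
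$\delta>0$, some $b$-positive exponent is congruent to $G(z,\delta y)$ modulo
$\mathcal I$.

\noindent$ii)$ Let $G^1,\ldots,G^l$ be $b$-positive extensions of $g$. There is a
$b$-positive extension of $g$ such that every factor which extends to it extends
to each $G^j$.
\end{prop}

\begin{Pf}
$i)$ For $s\in K_b$, we have
$(e^{G_s}-1)^\#\preceq e^{u(s)G^\#}-1\preceq\frac{u(s)}{b}(e^{bG^\#}-1)$. Take for
$N$ the part of $b^{-1}e^{bG^\#(z,\delta y)}$ lying in $\mathcal I$. Then
$\|N\|=O(\delta)$, Proposition \ref{repair} applies, and $T\in\mathcal I$.

$ii)$ Write the $G^j$ in disjoint sets $y^j$ of new variables. Apply $i)$ to
$g+\sum_j(G^j-g)$ and to the ideal generated by the products of two variables
taken from different sets. The resulting exponent reduces to
$G^j(z,\delta y^j)$ when the other new variables are set equal to $0$. This
operation sends factors to factors, and so does rescaling by a positive number.
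\end{Pf}

The third fact brings us back to one variable. For an integer $M\geq2$, let
$\pi_M$ be the substitution $y_i=z^{M^i}$, $1\leq i\leq l$, in series in
$(z,y_1,\ldots,y_l)$. It is an algebra homomorphism which preserves $\succeq$
and does not increase the norm. It is isometric on the polynomials whose partial
degrees are all less than $M$. In particular,
\begin{equation}\label{kro}
[z^{n_0+n_1M+\cdots+n_lM^l}]\,\pi_Mf\longrightarrow[z^{n_0}y_1^{n_1}\cdots y_l^{n_l}]f
\quad\text{as }M\to\infty,
\end{equation}
uniformly over any family of series with a common majorant in $\mathcal A$.

\begin{prop}\label{subst}
Let $G$ be an extension of $g$. For a sequence of integers $M\to\infty$, let
$h_M$ be a factor of $\pi_MG$ at $t_M$, with $t_M\to t$ and $h_M\to h$. Then $h$
is a factor of $g$ at $t$ which extends to $G$.
\end{prop}

\begin{Pf}
Let $f^*\in\mathcal A$ be a common majorant of the series $f_M=e^{G_{t_M}}$.
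Denote by $f^{[j]}$ the part of a series $f$ where all partial degrees are at
most $j$, and put $\varepsilon_j=\|f^*-f^{*[j]}\|$. Writing the degrees in base
$M$, we get series $\alpha_M,\beta_M\succeq0$ in $(z,y)$, of degree less than $M$
in $z,y_1,\ldots,y_{l-1}$, such that
$$\pi_M\alpha_M=e^{h_M},\qquad\pi_M\beta_M=e^{-h_M}\pi_Mf_M.$$
By (\ref{dom}), both images are majorized by $\pi_Mf^*$. So, for $M>2j$, the
series $\alpha_M$ and $\beta_M$ have norm at most $\|f^*\|$, and they are within
$\varepsilon_j$ of $\alpha_M^{[j]}$ and $\beta_M^{[j]}$. The isometry property gives
$$\big\|\alpha_M^{[j]}\beta_M^{[j]}-f_M^{[j]}\big\|
=\big\|\pi_M\big(\alpha_M^{[j]}\beta_M^{[j]}-f_M^{[j]}\big)\big\|
\leq(2\|f^*\|+1)\,\varepsilon_j.$$
Along a subsequence, $\alpha_M$ and $\beta_M$ converge coefficientwise to
$\alpha,\beta\succeq0$. Letting $M\to\infty$ and then $j\to\infty$, we get
$\alpha\beta=e^{G_t}$. As $\alpha(z,0)=e^h$, the factor $H=\log\alpha$ extends $h$.
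\end{Pf}

Finally, let $\mathcal G_S$ be the closure, for the norm $\|\cdot\|$, of the set
of one variable exponents which are $b$-positive for some $b$. This is a nonempty
complete metric space, and $S\subset\Lambda(g)$ for every $g\in\mathcal G_S$. Our
models will be generic elements of $\mathcal G_S$.

\section{The J{\o}rgensen set of a mixture of Riesz distributions}

The following theorem is the converse of Proposition \ref{nec}.

\begin{theorem}\label{thA}
For $S\subset\R^r$, the following are equivalent.

\noindent$i)$ $S$ is the J{\o}rgensen set of a model.

\noindent$ii)$ $S$ is a closed monoid contained in a pointed closed convex cone.

\noindent$iii)$ For some exponent $g$, the families $(\nu_s)$ and $(\mu_s)$ of
(\ref{numu}) both define models with J{\o}rgensen set $S$.
\end{theorem}

Any pointed closed convex cone is mapped into $\R_+^r$ by a linear automorphism,
so we may assume that $S\subset\R_+^r$. The main step is to exclude the points
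outside $S_b$.

\begin{prop}\label{sep}
Let $L\subset\R^r$ be compact and disjoint from $S_b$. There is a $b$-positive
one variable exponent $\gamma$ with $\Lambda(\gamma)\cap L=\emptyset$.
\end{prop}

\begin{Pf}
Say that $t\in\R^r$ is \emph{separated} if there are a polynomial exponent $G(y)$
and a multi-index $n$ such that
$$[y^m]e^{G_s}\geq0\ \text{ for all }m\leq n\text{ and }s\in K_b,\qquad[y^n]e^{G_t}<0.$$
For $\varepsilon>0$, let $W$ be the closed convex cone generated by
$\{s\in S_b;\ u(s)\leq\varepsilon\}$. We prove by induction on $j\geq0$ that
every $t\notin S_b+W$ with $u(t)<j\varepsilon$ is separated. For $j=0$, take
$G_s=u(s)y$ and $n=1$.

Let $j\geq1$. Since $t\notin W$, there is a linear form $\ell$ with $\ell\geq0$ on
$W$ and $\ell(t)<0$. Choose $C>0$ with $\ell\geq-Cu$ on $\R_+^r$. The compact set
$K'=\{s\in K_b;\ u(s)\geq\varepsilon\}$ contains all the points of $K_b$ where
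$\ell<0$.

Let $a\in K'$. Then $t-a\notin S_b+W$ and $u(t-a)<(j-1)\varepsilon$, so $t-a$ is
separated by some $(G,n)$. In what follows, only the coefficients of index at
most $n$ are considered. For small $\delta>0$, the truncated series
$$\phi=e^{-G_a}\Big(1+\delta\sum_{m\leq n}y^m\Big)$$
satisfies $[y^n](\phi e^{G_t})<0$. All coefficients of $\phi e^{G_s}$ are positive
for $s=a$, hence for $s$ in an open neighborhood $V_a$ of $a$. Write
$\phi=\phi^+-\phi^-$ with polynomials $\phi^\pm\succeq0$, and put
$A^\pm=[y^n](\phi^\pm e^{G_t})$. After adding the same large multiple of $y^n$ to
$\phi^+$ and $\phi^-$, we have
\begin{equation}\label{ratio}
0\leq A^+<A^-,\qquad\phi^\pm e^{G_s}\succeq0\ \text{ on }K_b,\qquad
\phi^+e^{G_s}\succeq\phi^-e^{G_s}\ \text{ on }K_b\cap V_a .
\end{equation}
Take $p$ copies of these data in disjoint variables, add the copies of $G$, and
multiply those of $\phi^+$ and those of $\phi^-$. Then (\ref{ratio}) is preserved
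with the same $V_a$, and $A^+/A^-$ is raised to the power $p$. So this ratio can
be made arbitrarily small.

Cover $K'$ by $V_{a_1},\ldots,V_{a_l}$, with $l=0$ if $K'$ is empty. Choose
corresponding data $(G^i,n^i,\phi_i^\pm)$, in disjoint variables, such that
$Cu(t)\sum_iA_i^+/A_i^-+\ell(t)<0$. With one more variable $x$, put
$$\Psi=\prod_i\phi_i^-,\qquad\Psi_i=\phi_i^+\prod_{i'\neq i}\phi_{i'}^-,\qquad
G_s=\sum_iG_s^i+x\Big(Cu(s)\sum_i\Psi_i+\ell(s)\Psi\Big),$$
and $n=(n^1,\ldots,n^l,1)$. The parts of $e^{G_s}$ of degree $0$ and $1$ in $x$
have the coefficients of
$$f_s=\prod_ie^{G^i_s}\qquad\text{and}\qquad Cu(s)\sum_i\Psi_if_s+\ell(s)\Psi f_s.$$
Let $s\in K_b$. The first series is nonnegative, and so is the second if
$\ell(s)\geq0$. If $\ell(s)<0$, then $s\in V_{a_i}$ for some $i$, so
$\Psi_if_s\succeq\Psi f_s\succeq0$ and the second series is again nonnegative. For
$s=t$, the coefficient of index $n$ is
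$$\Big(\prod_iA_i^-\Big)\Big(Cu(t)\sum_i\frac{A_i^+}{A_i^-}+\ell(t)\Big)<0 .$$
This completes the induction.

By Carath\'eodory's theorem, the sums $\sum_{i=1}^rc_is^i$ with $c_i\geq0$,
$s^i\in S_b$ and $u(s^i)\leq\varepsilon$ are dense in $W$. Replacing the $c_i$ by
their integer parts, we see that every point of $S_b+W$ is within $r\varepsilon$
of $S_b$. As $\varepsilon$ is arbitrary and $S_b$ is closed, every $t\notin S_b$
is separated.

For such a $t$, Proposition \ref{glue} $i)$, with the ideal generated by the
$y_i^{n_i+1}$, gives a $b$-positive exponent whose exponential has a negative
coefficient at $t$, hence near $t$. Finitely many such neighborhoods cover $L$.
Let $G$ be the sum of the corresponding exponents, written in disjoint variables.
By compactness, there is $\eta>0$ such that, for each $t\in L$, one among
finitely many given coefficients of $e^{G_t}$ is at most $-\eta$. By (\ref{kro}),
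we may take $\gamma=\pi_MG$ with $M$ large.
\end{Pf}

\begin{Pf}[ of Theorem \ref{thA}]
Only $ii)\Rightarrow iii)$ remains. For a compact set $L$ disjoint from $S$, let
$$\mathcal U_L=\{g\in\mathcal G_S;\ \Lambda_R(g)\cap L=\emptyset\}.$$
This set is open, because $(g,t)\mapsto\mu_t$ is continuous in total variation.
To see that it is dense, let $g$ be $b$-positive. Increasing $b$, we may assume
that $L\cap S_b=\emptyset$. With $\gamma$ given by Proposition \ref{sep} and
$0<\delta<1$, the exponent $g(z)+\gamma(\delta z^M)$ is $b$-positive and within
$\delta\|\gamma\|$ of $g$. Its measure $\mu_t$ is a positive multiple of
$$\sum_{i,j}\big([z^i]e^{g_t}\big)\big([z^j]e^{\gamma_t}\big)\,\delta^j\,R((i+jM)q).$$
By the law of large numbers and dominated convergence, the mass that this sum
gives to $\{x;\ |\operatorname{tr}x-nM\bar q|<M\bar q/2\}$ tends to
$e^{g_t(1)}\delta^n[z^n]e^{\gamma_t}$ as $M\to\infty$, uniformly for $t\in L$. By
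compactness, the minimum of these limits over a suitable finite set of $n$ is
bounded above on $L$ by a negative constant. So the perturbed exponent is in
$\mathcal U_L$ for large $M$.

The complement of $S$ is a countable union of compact sets. By Baire's theorem,
\begin{equation}\label{res}
\Lambda(g)=\Lambda_R(g)=S\quad\text{for all $g$ in a dense $G_\delta$ subset of }\mathcal G_S.
\end{equation}
For such a $g$, if the logarithm of the Laplace transform of $\nu_s$ or of $\mu_s$
is affine, then $\pm s\in S$, so $s=0$. Both families are therefore models.
\end{Pf}

\section{Factor-closed models}

We come to the main result.

\begin{theorem}\label{thB}
Let $S\subset\R^r$ be a closed monoid contained in a pointed closed convex cone,
and suppose that $0$ is an isolated point of $S$. Then the exponent $g$ of
Theorem \ref{thA} can be chosen so that the model $(\nu_s)_{s\in S}$ on $\N$ is
factor-closed. That is, if $t\in S$ and $\nu_t=\alpha*\beta$ for two probability
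distributions $\alpha$ and $\beta$ on $\R$, then
$$\alpha=\nu_s*\delta_c,\qquad\beta=\nu_{t-s}*\delta_{-c}$$
for some $c\in\R$ and some $s\in S$ with $t-s\in S$.
\end{theorem}

After a linear change of parameter, we assume that $S\subset\R_+^r$ and that
$u\geq1$ on $S\setminus\{0\}$. Then $K_b^*=K_b\setminus\{0\}$ is compact, and
$1\leq u\leq b$ on it. For a real series $h$ and $|\omega|=1$, put
$$D_h(\omega)=h(1)-\re h(\omega).$$
For an exponent $g$, define $v(\omega)\in\R^r$ by
$D_{g_s}(\omega)=\langle v(\omega),s\rangle$. Let $c_0=\log(4r+6)$. We call a
$b$-positive one variable exponent $g$ \emph{prepared} if

\smallskip
\noindent(a) the $g_s$ are holomorphic near the closed unit disc, and all
coefficients of $e^{g_s}$ are positive for $s\in K_b^*$;

\noindent(b) there is an open arc $\Gamma$ of the unit circle such that
$v_i(\omega)>v_i(-1)\geq c_0$ for all $\omega\in\Gamma$ and all $i$.

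\smallskip
\noindent Theorem \ref{thB} will follow from the next statement.

\begin{theorem}\label{key}
Let $g$ be prepared, and let $h$ be a factor of $g$ at $t\in S$ which extends to
every $b$-positive extension of $g$. Then $h=g_{s'}$ for some $s'\in\R^r$.
\end{theorem}

The idea is to deform the model along a parameter $y\in\R_+^r$. A large Poisson
component forces the deformed values of $D_h$ to be, in the limit, polynomials in
$y$. At some points of the circle, these polynomials lie between $0$ and an
affine function, so they are affine. For special values of $y$, the deformed
distribution is almost concentrated on a subgroup, which forces two of them to be
almost equal. In this way, $D_h$ inherits the linear relations satisfied by all
the $D_{g_s}$. The prepared exponent $g$ is fixed until the end of the proof of
Theorem \ref{key}.

\subsection{Deformations on a cyclic group}

Let $U$ be the group of $Q$-th roots of unity. The \emph{weights} of a function
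$\varphi:U\to\C$ are the numbers $Q^{-1}\sum_{\omega\in U}\omega^{-a}\varphi(\omega)$,
$0\leq a<Q$. They are the coefficients of the polynomial of degree less than $Q$
which agrees with $\varphi$ on $U$. A \emph{deformation} of $g$ is a family
$F_s(\omega,y)$, $\omega\in U$, of complex polynomials in $y=(y_1,\ldots,y_r)$,
linear in $s$, such that
$$F_s(1,y)=0,\qquad F_s(\bar\omega,\bar y)=\overline{F_s(\omega,y)},\qquad
F_s(\omega,0)=g_s(\omega)-g_s(1),$$
and such that the weights of $e^{F_s(\cdot,y)}$ are bounded below by a positive
constant for $s\in K_b^*$ and $y\in\R_+^r$. For these $s$ and $y$, the weights
form a probability, so $|e^{F_s(\omega,y)}|\leq1$.

\begin{prop}\label{path}
Let $m\leq r+1$, and let $\zeta_1,\ldots,\zeta_m$ be roots of unity whose orders
$p_1,\ldots,p_m$ are distinct odd primes. Suppose that the points
$\omega_l=-\zeta_l$ are in $\Gamma$, and that the vectors
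$y^{(l)}=v(\omega_l)-v(-1)$ are distinct. Let $Q=2p_1\cdots p_m$. For every
$\varepsilon>0$, there is a deformation $F$ of $g$ such that, for all $l$ and all
real $y$,
\begin{align}
-\re F_s(\omega_l,y)&=\langle v(\omega_l),s\rangle+\varepsilon u(s)u(y),\label{F1}\\
-F_s(-1,y)&=\langle v(-1)+y,s\rangle+\varepsilon u(s)u(y),\label{F2}\\
-F_s(\zeta_l,y^{(l)})&=\varepsilon u(s)u(y^{(l)}).\label{F3}
\end{align}
\end{prop}

\begin{Pf}
Put $X=\{-1,\omega_1^{\pm1},\ldots,\omega_m^{\pm1}\}$, so that
$|X|e^{-c_0}\leq\frac12$. Let $U_l$ be the subgroup generated by $\zeta_l$. We
first prescribe the values of a family $F^0$ at the nodes
$0,y^{(1)},\ldots,y^{(m)}$. At $0$, we take $g_s(\omega)-g_s(1)$. At $y^{(l)}$, we take
$$F^0_s(\omega,y^{(l)})=\begin{cases}
0&\text{if }\omega\in U_l,\\
-\langle v(\omega_j),s\rangle&\text{if }\omega\in\omega_j^{\pm1}U_l,\quad1\leq j\leq m,\\
-u(s)\log(2Q)&\text{otherwise.}\end{cases}$$
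This is well defined, since the class of $\omega_j$ in $U/U_l$ has order $2p_j$ for
$j\neq l$, and order $2$ for $j=l$. For $s\in K_b^*$, the function
$e^{F_s^0(\cdot,y^{(l)})}$ is defined on $U/U_l$, equals $1$ at the identity, and
the sum of its other values is at most $\frac12+\frac12$. Its weights are
therefore nonnegative.

Interpolate these values by means of real Lagrange polynomials. Then replace the
real part of $F_s^0(\omega_j^{\pm1},y)$ by $-\langle v(\omega_j),s\rangle$, and
replace $F_s^0(-1,y)$ by $-\langle v(-1)+y,s\rangle$. The values at the nodes do
not change. For $\omega=-1$, this is because $-1\in\omega_lU_l$ and
$v(-1)+y^{(l)}=v(\omega_l)$.

Now put $F_s^1=F_s^0-\varepsilon u(s)u(y)\one_{\omega\neq1}$ and
$\varphi=e^{F_s^1(\cdot,y)}$, with $s\in K_b^*$. At $y=0$, the weights of $\varphi$
are positive by (a). At $y^{(l)}$, they are positive too, because
$u(y^{(l)})>0$ and $\varphi$ is a proper convex combination of $e^{F_s^0}$ and
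$\one_{\{1\}}$. By compactness, they are bounded below by a positive constant for
$s\in K_b^*$ and $y$ in a neighborhood $O$ of the nodes. Moreover, by (b), the
weights of $\varphi_X=\varphi\one_{X\cup\{1\}}$ are at least $\frac1{2Q}$ for all
$y\in\R_+^r$.

Let $J_0$ bound the degrees of $F^1$. For $A>0$, set
$$w(y)=u(y)(1+u(y))^{J_0}\prod_{l=1}^m\sum_{i=1}^r\big(y_i-y_i^{(l)}\big)^2,\qquad
F_s=F_s^1-Au(s)w(y)\one_{\omega\notin X\cup\{1\}}.$$
For $y\in\R_+^r$, the function $e^{F_s(\cdot,y)}$ is a convex combination of
$\varphi$ and $\varphi_X$. This bounds its weights below on $O\cap\R_+^r$. On
$\R_+^r\setminus O$, we have $w(y)\geq c(1+u(y))^{J_0}$ with $c>0$. For large $A$,
it follows that $|e^{F_s(\omega,y)}|\leq\frac1{4Q}$ there for all
$\omega\notin X\cup\{1\}$, so the weights are at least $\frac1{4Q}$. Since $w$
vanishes at the nodes, $F$ is a deformation satisfying (\ref{F1})--(\ref{F3}).
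\end{Pf}

\subsection{The multivariate Poisson component}

We next turn a deformation into a sequence of extensions. As in P\'olya's theorem
on positive forms [14], the coefficients of a function multiplied by a large
Poisson factor are close, after normalization, to its values.

\begin{prop}\label{pois}
Let $F$ be a deformation of $g$, and let $J\geq1$ bound its degrees. For large
$\lambda$, put $\sigma=\lambda^{1/(2J)}$ and $\sigma_0=\sigma/(2e^2r)$. There are
$b$-positive extensions $G^\lambda(z,y_1,\ldots,y_r)$ of $g$ such that, for each
$s$, as $\lambda\to\infty$,
\begin{equation}\label{Glam}
G_s^\lambda(\omega,y/\sigma_0)=g_s(1)+\lambda u(s)u(y)+F_s(\omega,y)+o(1)
\end{equation}
uniformly for $\omega\in U$ and $\max|y_i|\leq\sigma_0$.
\end{prop}

\begin{Pf}
Let $s\in K_b^*$ and $\lambda_s=\lambda u(s)\geq\lambda$. The constants $C$ below
do not depend on $\lambda$, $s$ or $n$. Let $\Phi_a(y)$ be the weight of index $a$
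of $e^{F_s(\cdot,y)}$. It is an entire function of $y$ with real coefficients. Put
$$c_{a,n}=[y^n]\big(e^{\lambda_su(y)}\Phi_a(y)\big).$$

Suppose first that $u(n)\leq\lambda_s\sigma$, and let $x=n/\lambda_s$. We set
$y_j=0$ when $n_j=0$, and apply Cauchy's formula on the circles $|y_j|=x_j$ in the
other variables. This gives
$$\frac{n!}{\lambda_s^{u(n)}}\,c_{a,n}=\int\Phi_a(xe^{i\theta})\prod_{n_j>0}\chi_{n_j}(\theta_j)\,d\theta_j,
\qquad\chi_p(\theta)=\frac{p!}{2\pi p^p}\,e^{p(e^{i\theta}-i\theta)},$$
where each $\theta_j$ runs over $[-\pi,\pi]$. We have $\int\chi_p=1$. Also
$|\chi_p(\theta)|\leq\sqrt p\,e^{-p\theta^2/5}$, because
$p!\leq e\sqrt p\,(p/e)^p$ and $1-\cos\theta\geq\theta^2/5$. Put
$\xi_j=\sqrt{n_j}\,\theta_j$. Then $x_j|\theta_j|\leq\sqrt{\sigma/\lambda}\,|\xi_j|$.
Since $\sqrt\lambda=\sigma^J$,
$$|F_s(\omega,xe^{i\theta})-F_s(\omega,x)|\leq C\sigma^{J-1}\sum x_j|\theta_j|
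\leq C\sigma^{-1/2}\sum|\xi_j|.$$
As $|e^{F_s(\omega,x)}|\leq1$, we obtain
$$\Big|\frac{n!}{\lambda_s^{u(n)}}\,c_{a,n}-\Phi_a(x)\Big|\leq
\int\Big(e^{C\sigma^{-1/2}\sum|\xi_j|}-1\Big)e^{-\sum\xi_j^2/5}\,d\xi ,$$
which tends to $0$ uniformly. Since $\Phi_a(x)$ is bounded below by a positive
constant, all these $c_{a,n}$ are positive for large $\lambda$.

Suppose now that $u(n)>\lambda_s\sigma$. On the torus $|y_j|=\sigma/r$, and for
large $\lambda$,
$$|e^{\lambda_su(y)}\Phi_a(y)|\leq e^{\lambda_s\sigma+C\sqrt\lambda}\leq e^{2u(n)}.$$
Cauchy's inequality gives $|c_{a,n}|\leq(2\sigma_0)^{-u(n)}$. In both cases,
\begin{equation}\label{neg}
\sigma_0^{u(n)}c_{a,n}\geq-2^{-u(n)}\one_{u(n)>\lambda}.
\end{equation}

It remains to pass from the cyclic group to $\N$. Let $B_s(z,y)$ be the real
polynomial, of degree less than $Q$ in $z$, such that
$$B_s(\omega,y)=F_s(\omega,y)-F_s(\omega,0)+\lambda u(s)u(y),\qquad\omega\in U.$$
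Then $B_s(z,0)=0$. Write
$$\exp\big(g_s(z)+B_s(z,\sigma_0y)\big)=\sum_{j,n}f_{j,n}(s)z^jy^n.$$
We have $|f_{j,n}(s)|\leq f^*_{j,n}$ on $K_b$, where the summable family $f^*$
depends on $\lambda$. Evaluating at $z\in U$ shows that
\begin{equation}\label{fold}
\sum_{j\equiv a\ (\mathrm{mod}\ Q)}f_{j,n}(s)=e^{g_s(1)}\sigma_0^{u(n)}c_{a,n}.
\end{equation}
Let $\kappa=M^{-1}(1+z^Q+\cdots+z^{(M-1)Q})$ and
$\widetilde G_s=g_s(z)+B_s(z,\sigma_0\kappa(z)y)$. Then
$$e^{\widetilde G_s}=e^{g_s}+\sum_{n\neq0}\sum_jf_{j,n}(s)\,z^j\kappa^{u(n)}y^n .$$
In this sum, replace $z^j$ by $z^{\bar\jmath}$, where $\bar\jmath$ is the remainder
of $j$ modulo $Q$. The error is majorized by
$$N_1=\sum_{n\neq0}\sum_jf^*_{j,n}\,\kappa^{u(n)-1}\big(\kappa\cdot(z^j-z^{\bar\jmath})\big)^\#y^n.$$
By (\ref{neg}) and (\ref{fold}), the modified sum is $\succeq-N_2$, where
$$N_2=C\sum_{a<Q}\ \sum_{u(n)>\lambda}2^{-u(n)}z^a\kappa^{u(n)}y^n .$$
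The norm of $N_2$ does not depend on $M$, and tends to $0$ as $\lambda\to\infty$.
Since $\|\kappa\cdot(z^j-z^{\bar\jmath})\|\leq\min(2,2j/M)$, we can choose
$M=M(\lambda)$ with $\|N_1\|\leq1/\lambda$. As $u\geq1$ on $K_b^*$, we have
$e^{\widetilde G_s}\succeq1-u(s)(N_1+N_2)$ for all $s\in K_b$. Proposition
\ref{repair} gives a $b$-positive exponent $G_s^\lambda=\widetilde G_s+u(s)T$, with
$T(z,0)=0$ and $\|T\|\to0$. Finally, $\kappa=1$ on $U$, which proves (\ref{Glam}).
\end{Pf}

\begin{prop}\label{poly}
Let $h$ and $t$ be as in Theorem \ref{key}. Then $h$ is holomorphic near the
closed unit disc. For every deformation $F$ of $g$, there are real polynomials
$P_\omega(y)$, $\omega\in U$, such that $P_\omega(0)=D_h(\omega)$ and, for
$y\in\R_+^r$ and $\omega,\zeta\in U$,
\begin{equation}\label{Pineq}
0\leq P_\omega(y)\leq-\re F_t(\omega,y),\qquad
\big|e^{-P_{\omega\zeta}(y)}-e^{-P_\omega(y)}\big|\leq\sqrt{2P_\zeta(y)}.
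\end{equation}
\end{prop}

\begin{Pf}
By (a) and (\ref{dom}), the series $e^h$ and $e^{g_t-h}$ converge in a disc of
radius greater than $1$, where their product has no zero. This proves the first
assertion.

Let $H$ be a factor of $G^\lambda$ at $t$ with $H(z,0)=h$. In the same way,
$\alpha=e^H$ and $\beta=e^{G_t^\lambda-H}$ are continuous and have no zero on the
closed unit polydisc. We denote again by $H$ the continuous logarithm of $\alpha$
which vanishes at the origin. For $\omega\in U$, the function
$H_\omega(y)=H(\omega,y/\sigma_0)$ is holomorphic for $\max|y_i|<\sigma_0$, and
$H_\omega(0)=h(\omega)$. By (\ref{dom}) and (\ref{Glam}),
$$\re H_\omega(y)\leq G_t^\lambda(1,1,\ldots,1)\leq C\lambda\sigma_0\leq C'\sigma_0^{2J+1}.$$
Recall the Borel--Carath\'eodory inequality: if $\re\sum a_jw^j\leq A$ in the unit
disc, then $|a_j|\leq2(A-\re a_0)$ for $j\geq1$. Applied on the complex lines
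through $0$, it bounds the homogeneous part of degree $j$ of $H_\omega$ by
$C''\sigma_0^{2J+1}(\max|y_i|/\sigma_0)^j$. So $H_\omega$ differs from its Taylor
polynomial of degree $2J+1$ by $O(1/\sigma_0)$, uniformly on compact sets.

For $y\in\R_+^r$ and large $\lambda$, the function
$\psi(z)=\alpha(z,y/\sigma_0)/\alpha(1,y/\sigma_0)$ is the generating function of a
random variable $Z$ on $\N$. Put
$$P^\lambda_\omega(y)=-\log|\psi(\omega)|=H_1(y)-\re H_\omega(y)\geq0.$$
The corresponding quantity for $\beta$ is also nonnegative, and by (\ref{Glam})
their sum is $-\re F_t(\omega,y)+o(1)$. Thus the $P^\lambda_\omega$ are locally
bounded on $\R_+^r$, and they are polynomials of degree at most $2J+1$ up to
$o(1)$. Along a subsequence, they converge to polynomials $P_\omega$ which satisfy
the first part of (\ref{Pineq}) and $P_\omega(0)=D_h(\omega)$. Finally, with
$c=\psi(\zeta)/|\psi(\zeta)|$,
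$$\big||\psi(\omega\zeta)|-|\psi(\omega)|\big|\leq\mathbb E|\zeta^Z-c|
\leq\sqrt{2-2|\psi(\zeta)|}\leq\sqrt{2P^\lambda_\zeta(y)},$$
which gives the second part.
\end{Pf}

\subsection{The factors of a generic model}

We can now prove the two theorems.

\medskip
\begin{Pf}[ of Theorem \ref{key}]
Let $\omega_1,\ldots,\omega_m$, $\varepsilon$ and $F$ be as in Proposition
\ref{path}, and apply Proposition \ref{poly}. A polynomial lying between $0$ and
an affine function on $\R_+^r$ is affine, and its slopes lie between $0$ and those
of that function. So (\ref{F1}) and (\ref{F2}) give, for $y\in\R_+^r$,
$$|P_{\omega_l}(y)-D_h(\omega_l)|\leq\varepsilon u(t)u(y),\qquad
P_{-1}(y)=D_h(-1)+\langle y,s^\varepsilon\rangle,$$
where $0\leq s^\varepsilon_i\leq t_i+\varepsilon u(t)$. By (\ref{F3}) and
(\ref{Pineq}), with $\omega=-1$ and $\zeta=\zeta_l$,
$$\big|e^{-P_{\omega_l}(y^{(l)})}-e^{-P_{-1}(y^{(l)})}\big|\leq\sqrt{2\varepsilon u(t)u(y^{(l)})}.$$
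Let $\varepsilon\to0$ along a sequence for which $s^\varepsilon$ has a limit $s^0$.
We obtain
\begin{equation}\label{rel}
D_h(\omega_l)-D_h(-1)=\langle v(\omega_l)-v(-1),s^0\rangle,\qquad1\leq l\leq m .
\end{equation}

Let $\phi_1,\ldots,\phi_{m-1}$ be a basis of the space $V$ of functions on the
circle spanned by the coordinates of $v-v(-1)$. This defines $m\leq r+1$. Put
$\phi_m=D_h-D_h(-1)$. By (\ref{rel}), $\det(\phi_j(\omega_l))=0$ for all the
$m$-tuples allowed in Proposition \ref{path}. These are dense in $\Gamma^m$. Indeed,
the primes can be taken arbitrarily large, and the analytic map $v$ takes each
value finitely often, because $v(1)=0\neq v(-1)$. The determinant is real analytic
on the torus, so it vanishes identically. Hence the $\phi_j$ are linearly
dependent, and $\phi_m\in V$. This means that, for some $s'\in\R^r$, the function
$\re(h-g_{s'})$ is constant on the circle. Therefore $h-g_{s'}$ is constant, and
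it vanishes at $0$.
\end{Pf}

\begin{Pf}[ of Theorem \ref{thB}]
Let $j\geq1$ be an integer. Call $(t,h)$ a \emph{bad pair} for an exponent $g$ if
$t\in S$, $u(t)\leq j$, $h$ is a factor of $g$ at $t$, and
$$\max_{n\leq j}\big|[z^n](h-g_s)\big|\geq1/j\quad\text{for all }s\in\R^r.$$
This property is preserved under limits of $(g,t,h)$. By (\ref{dom}), the bad
pairs of an exponent form a compact set, and the set $\mathcal O_j$ of the
$g\in\mathcal G_S$ without bad pair is open. We show that it is dense.

Let $g$ be $b$-positive. For $\rho$ and $\delta$ in $]0,1[$ and $n\geq1$, put
$$g'_s(z)=g_s(\rho z)+u(s)\big(\delta z+Az^{2n+1}+A'z^{2n}\big),$$
where $A=c_0+\|g\|$ and $A'=A+2\|g\|+2$. This exponent is $b$-positive and
satisfies (a). If $\omega^{2n}=-1$, its function $v$ satisfies
$$c_0\leq2A-2\|g\|\leq v_i(-1)\leq2A+2\|g\|+2<2A'-2\|g\|\leq v_i(\omega).$$
So $g'$ is prepared. The exponent $g''(z)=g'(\rho z)$ is arbitrarily close to $g$
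if we take $\rho$ close to $1$, then $\delta$ small and $n$ large.

Let $\mathcal B$ be the compact set of the $(t,h)$ such that $(t,h(\rho z))$ is bad
for $g''$. If it is empty, then $g''\in\mathcal O_j$. Otherwise, for
$(t,h)\in\mathcal B$, the series $h$ is a factor of $g'$ which is not of the form
$g'_s$. By Theorem \ref{key}, there is a $b$-positive extension of $g'$ to which
$h$ does not extend. The same then holds for all pairs near $(t,h)$. By
compactness and Proposition \ref{glue} $ii)$, there is a single $b$-positive
extension $G$ of $g'$ to which no pair of $\mathcal B$ extends.

The exponents $g^M(z)=(\pi_MG)(\rho z)$ are $b$-positive, and
$\|g^M-g''\|\leq\rho^M\|G\|$. Suppose that infinitely many of them have a bad pair
$(t_M,h_M(\rho z))$. Then $h_M$ is a factor of $\pi_MG$, and a subsequence of
$(t_M,h_M)$ converges to a pair of $\mathcal B$. By Proposition \ref{subst}, this
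pair extends to $G$, a contradiction. So $g^M\in\mathcal O_j$ for large $M$, and
$\mathcal O_j$ is dense.

By Baire's theorem, some $g$ belongs to all the $\mathcal O_j$ and satisfies
(\ref{res}). Every factor of $g$ at a point of $S$ is then a coefficientwise limit
of series $g_s$. A finite dimensional subspace is closed, so the factor is itself
of the form $g_s$.

Now let $\nu_t=\alpha*\beta$. The sum of the supports of $\alpha$ and $\beta$ is
contained in $\N$ and contains $0$. After opposite translations, $\alpha$ and
$\beta$ are thus concentrated on $\N$ and have an atom at $0$. Their generating
functions are proportional to $e^h$ and $e^{g_t-h}$, where $h$ is a factor of $g$
at $t$. Hence $h=g_s$, where $s$ and $t-s$ are in $\Lambda(g)=S$.
\end{Pf}

\subsection{Distributions with prescribed decompositions}

For one parameter, the answer is complete.

\begin{cor}\label{one}
Every closed monoid $S\subset[0,+\infty[$ containing $1$ is the J{\o}rgensen set
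of a distribution $\nu$ on $\N$ such that, for $t\in S$, the only decompositions of
$\nu^{*t}$ are, up to translation, $\nu^{*s}*\nu^{*(t-s)}$ with $s$ and $t-s$ in $S$.
\end{cor}

\begin{Pf}
If $0$ is isolated in $S$, apply Theorem \ref{thB} and take $\nu=\nu_1$. Otherwise
$S=[0,+\infty[$, and by Raikov's theorem we may take a Poisson distribution.
\end{Pf}

In particular, all the sets considered in the problem of Albeverio {\it et al.}
[1] occur. Their definition, by powers of the characteristic function, agrees with
ours here, since $\exp(g_s(e^{i\theta})-g_s(1))$ is a characteristic function
exactly when $e^{g_s}\succeq0$.

In Theorem \ref{thB}, the map $s\mapsto\nu_s$ is injective, and the decompositions
of $\nu_t$ correspond exactly to those of $t$ in $S$. We give two applications.
Decompositions are counted up to the order and the translation of the factors,
and Dirac factors are excluded.

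\begin{cor}
$i)$ Let $L\subset\{2,3,\ldots\}$ be finite and nonempty, and let $f$ be a map
from $L$ to the positive integers. There is a distribution on $\N$ which has
exactly $f(k)$ decompositions into $k$ indecomposable factors for $k\in L$, and
none for $k\notin L$.

\noindent$ii)$ Let $C\subset[1,\frac54]$ be compact and nonempty. There is a
distribution on $\N$ whose decompositions are exactly
$\nu_c*\nu_{5/2-c}$, $c\in C$, for some model $(\nu_s)$. They are distinct, and all
their factors are indecomposable.
\end{cor}

\begin{Pf}
$i)$ By Geroldinger and Schmid [5], Theorem 3.3, there are a submonoid $S$ of $\N$
and an element $t\in S$ whose decompositions into irreducible elements have
exactly these lengths and multiplicities. Apply Theorem \ref{thB} and take $\nu_t$.

$ii)$ Apply Theorem \ref{thB} to $S=\{0\}\cup C\cup(\frac52-C)\cup[2,+\infty[$ and
take $\nu_{5/2}$.
\end{Pf}

We end with the role of the condition at $0$. Let $S$ be a pointed closed convex
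cone spanning $\R^r$, and suppose that $\Lambda(g)=S$ and that $(\nu_s)$ is
factor-closed. For $s\in S$, we have $e^{\varepsilon g_s}\succeq0$ for all
$\varepsilon>0$, so $g_s\succeq0$. Each term of $g_s$ is then a factor, and must be
in the image of $g$. This image is therefore spanned by $r$ monomials, and $S$ is
linearly isomorphic to $\R_+^r$. Thus a circular cone in $\R^3$ is a J{\o}rgensen
set, but the conclusion of Theorem \ref{thB} fails for it. For $r\geq2$, we have
not determined which monoids with $0$ not isolated carry a factor-closed model.

\bigskip
\centerline{\large\bf References}
\begin{list}{}{\leftmargin2.2em\itemindent-2.2em\itemsep0pt}
\item{} [1] Albeverio, S., Gottschalk, H., Wu, J.-L. Partly divisible probability
distributions. Forum Math. 10 (1998), 687--697. arXiv:math/0501183.
\item{} [2] Cram\'er, H. \"Uber eine Eigenschaft der normalen Verteilungsfunktion.
Math. Z. 41 (1936), 405--414.
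\item{} [3] Dugu\'e, D. Arithm\'etique des lois de probabilit\'es. M\'emorial des
Sciences Math. 137, Gauthier-Villars, Paris. (1957).
\item{} [4] Faraut, J., Kor\'anyi, A. Analysis on Symmetric Cones. Oxford
University Press, Oxford. (1994).
\item{} [5] Geroldinger, A., Schmid, W.A. A realization theorem for sets of lengths
in numerical monoids. Forum Math. 30 (2018), 1111--1118. arXiv:1710.04388.
\item{} [6] Gindikin, S.G. Invariant generalized functions in homogeneous domains.
Funct. Anal. Appl. 9 (1975), 50--52.
\item{} [7] Hassairi, A., Lajmi, S. Riesz exponential families on symmetric cones.
J. Theoret. Probab. 14 (2001), 927--948.
\item{} [8] Hassairi, A., Louati, M. Mixture of the Riesz distribution with respect
to the multivariate Poisson. arXiv:0901.1390. (2009).
\item{} [9] J{\o}rgensen, B. The Theory of Dispersion Models. Chapman and Hall,
London. (1997).
\item{} [10] Letac, G., Malouche, D., Maurer, S. The real powers of the convolution
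of a negative binomial distribution and a Bernoulli distribution. Proc. Amer.
Math. Soc. 130 (2002), 2107--2114.
\item{} [11] L\'evy, P. Sur les exponentielles de polyn\^omes et sur
l'arithm\'etique des produits de lois de Poisson. Ann. Sci. \'Ecole Norm. Sup. 54
(1937), 231--292.
\item{} [12] Linnik, Yu.V., Ostrovskii, I.V. Decomposition of Random Variables and
Vectors. Amer. Math. Soc., Providence. (1977).
\item{} [13] Parthasarathy, K.R., Ranga Rao, R., Varadhan, S.R.S. On the category
of indecomposable distributions on topological groups. Trans. Amer. Math. Soc.
102 (1962), 200--217.
\item{} [14] P\'olya, G. \"Uber positive Darstellung von Polynomen. Vierteljschr.
Naturforsch. Ges. Z\"urich 73 (1928), 141--145.
\item{} [15] Raikov, D.A. On the decomposition of Gauss and Poisson laws. Izv.
Akad. Nauk SSSR Ser. Mat. 2 (1938), 91--124.
\item{} [16] Scott, A.D., Sokal, A.D. Complete monotonicity for inverse powers of
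some combinatorially defined polynomials. Acta Math. 213 (2014), 323--392.
\item{} [17] Teicher, H. On the factorization of distributions. Ann. Math. Statist.
25 (1954), 769--774.
\end{list}
\end{document}
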